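# Generalization of Expressive GNNs: When Can the Complexity Term Be Dropped?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maskey et al. (2026) bound the test error of a graph neural network (GNN) by its training margin loss, a distance between training and test graphs, and a model-complexity term that decays more slowly than $N^{-1/2}$. We show that the complexity term can be removed as soon as every test graph draws on two nearby training graphs. With $r\ge2$ such graphs, it is replaced by a factor $1+O(r^{-1/2})$ on the training loss and a remainder $O(\sqrt r\ln(1/\delta)/N)$, for any width, depth and number of classes. The order of this factor is optimal. We then determine, for every dataset and up to absolute constants, the largest test error compatible with a given training margin loss. The answer shows that expressivity hurts in two ways: by isolating training graphs from each other, and by separating test graphs from the training set.

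## 1 Introduction

More expressive GNNs separate more graphs, and can therefore fit more labelings. Maskey et al. (2026) study the cost of this ability when the training and test graphs are fixed and the $K$ class probabilities are $C$-Lipschitz in a Tree Mover's Distance (TMD). Their main result, Theorem 4.1, has the form

$$
\mathcal L^0_{\rm te}(h)\le \widehat{\mathcal L}^\gamma_{\rm tr}(h)+O\Big(\frac{\mathrm{MC}(h)}{N^{2\alpha}}+CK\xi\Big),\qquad 0<\alpha<\tfrac14 . \tag{1}
$$

Here $N$ is the number of training graphs and $\xi$ is a train–test distance. The model complexity $\mathrm{MC}(h)$ grows with the width, the weight norms and the node degree. The bound invites two questions:

1. Does the size of the model have to appear at all?
2. Which geometric quantity gives both an upper and a lower bound on the test error?

Consider first a training set of distinct graphs, which are also the test graphs. A large network fits purely random labels, so zero training error proves nothing. Now let every graph occur twice, with independent labels. The VC dimension is still $N/2$, and capacity bounds remain uninformative. But the network must treat both copies alike, so label noise forces training errors. Our results turn this observation into sharp bounds for arbitrary datasets.

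### 1.1 Our Contribution

Suppose the test set can be transported onto the training set so that each test graph is shared between at least two nearby training graphs. We prove that, with probability $1-\delta$, simultaneously for networks of every size,

$$
\mathcal L^0_{\rm te}(h)\le 5\,\widehat{\mathcal L}^\gamma_{\rm tr}(h)+C\xi_\pi+\frac{29\ln(1/\delta)}{N}.
$$

Here $\xi_\pi$ is the average transport distance. "Nearby" means within the margin divided by the Lipschitz constant of the network, and this is the only place where the network's parameters enter.

Theorem 4.1 covers arbitrary transport plans. Its leading factor tends to one as test graphs are shared more widely, and it charges model complexity only on test graphs that are not shared. Proposition 4.3 shows that a factor larger than one is unavoidable.

Theorem 4.4 answers the second question. It gives a function $\Psi$ of the unlabeled graphs that equals the worst test error at each training loss, up to absolute constants in its value and argument. The constants do not depend on the dataset, on $K$, or on any dimension of the TMD. Section 5 uses this to compare levels of expressivity through matching upper and lower bounds.

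### 1.2 Related Work

**Expressivity in GNNs.** Message passing neural networks (MPNNs) match the 1-WL test in separation power (Xu et al., 2019; Morris et al., 2019). Motif counts increase this power (Barceló et al., 2021), and many stronger architectures are MPNNs on a transformed graph (Jogl et al., 2023). Chuang and Jegelka (2022) introduced the TMD, which Maskey et al. extended to these architectures.

**Generalization in GNNs.** The number of WL classes controls the VC dimension (Morris et al., 2023) and the Rademacher complexity (Carrasco et al., 2025). Vasileiou et al. (2024) replace classes by the cells of a metric cover, following Xu and Mannor (2012). With $r$ training graphs per cell, such bounds keep an additive term of order $r^{-1/2}$, or $1/r$ in fast-rate form, however large $N$ is. Park et al. (2026) obtain class-wise transport bounds for random splits. Our splits are arbitrary.

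**Ideas from Other Settings.** Moving labels along a transport plan is familiar in domain adaptation (Courty et al., 2017). Multiplicative error bounds are classical for nearest-neighbor rules (Cover and Hart, 1967; Devroye et al., 1996, Chapter 5). Those compare one rule with the Bayes risk, whereas ours compare every network with its own training loss. The cancellation in our main proof resembles the constant-risk estimator of Hodges and Lehmann (1950). Singletons play a related role in Good (1953) and Feldman (2020). Gottlieb et al. (2014) connect the errors of Lipschitz classifiers to vertex covers, which we use in Appendix C.

**Comparison with Prior Work.** The closest result is (1), whose proof adapts Ma et al. (2021). Two points matter when comparing it with ours.

First, (1) is stated with $\xi$ the largest nearest-neighbor distance, but its proof (Appendix D and Lemma E.2 there) takes $\xi$ to bound all train–test distances. The former reading does not suffice. Take $N-1$ copies of a graph of class 1 and one graph of class 2, and test on the latter. Then $\xi=0$, yet a constant classifier has training loss $1/N$ and test error 1.

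Second, for networks whose Lipschitz constant is large compared with $\gamma/\xi$, that proof assumes that large expected gaps are rare under a Gaussian prior (Assumption D.1 there). We make no such assumption. We pay an explicit term for these networks instead, and Theorem 4.4 shows that some such term is necessary. For the remaining networks, Corollary 4.2(iii) improves (1) with coefficient one on the training loss.

## 2 Preliminaries

Let $\zeta$ be a color refinement algorithm that is simulated by running 1-WL on a transformed graph $R^\zeta(G)$. A *$\zeta$-MPNN* of depth $T\ge1$ applies $T$ rounds of

$$
x_v^{(t+1)}=f^{(t+1)}\Big(x_v^{(t)},\sum_{u\sim v}g^{(t+1)}(x_u^{(t)})\Big)
$$

to $R^\zeta(G)$, sums the node states, and maps the sum to scores $h(G)\in\mathbb R^K$, where $K\ge2$. All maps are ReLU networks with biases. We write $\mathcal H_\zeta$ for the $\zeta$-MPNNs of depth $T$ and arbitrary width. For *$\mathcal F$-MPNNs*, the transformation appends counts of the motifs in $\mathcal F$ to the node features.

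The distance between two rooted trees is the distance between their root features plus the cost of an optimal matching of their child subtrees. The smaller multiset is padded with single nodes of feature zero. The *$\zeta$-TMD*, written $d(G,G')$, is the optimal matching cost between the depth-$(T+1)$ computation trees of $R^\zeta(G)$ and $R^\zeta(G')$. It is a pseudometric (Maskey et al., Proposition 3.2).

We assume that node features are nonzero, which can be arranged by appending a constant. Then $d(G,G')=0$ exactly when the two multisets of trees agree. We need the following standard fact.

**Lemma 2.1.** *On a finite set of graphs, the functions computed by $\mathcal H_\zeta$ are exactly those that agree on graphs at distance zero.*

## 3 Comparing Training and Test Sets

Fix training graphs $G_1,\dots,G_N$ and test graphs $H_1,\dots,H_M$, with repetitions allowed. Let $\mathrm{pm}$ be a pseudometric on graphs, which will describe the labels, and let $C\ge0$.

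**Definition 3.1 (Plans).** A *plan* is a nonnegative $N\times M$ matrix $\pi$ whose columns each sum to $1/M$. Its *load* is $\beta=N\max_i\sum_j\pi_{ij}$. Column $j$ is *$r$-spread* if $\pi_{ij}\le1/(rM)$ for all $i$. For $\rho\ge0$, set

$$
\xi_\pi=\sum_{i,j}\pi_{ij}\,\mathrm{pm}(G_i,H_j),\qquad \sigma_\pi(\rho)=\sum_{i,j}\pi_{ij}\,\mathbf 1[d(G_i,H_j)>\rho].
$$

**Definition 3.2 (Error profile).** Fix $\rho\ge0$. The *neighbors* of a training index $i$ are $\Gamma(i)=\{i'\ne i:d(G_i,G_{i'})\le2\rho\}$. For $U\subseteq[N]$, define the *tied* training indices and the *exposed* test indices by

$$
A(U)=\{i\in[N]:\Gamma(i)\not\subseteq U\},\qquad X(U)=\{j\in[M]:d(G_i,H_j)>\rho\text{ for all }i\notin U\}.
$$

For a function $p$ from graphs to $[0,1]$ that is $C$-Lipschitz in $\mathrm{pm}$, put

$$
\mathrm{cost}(U,p)=|U|+\sum_{i\in A(U)}p(G_i),\qquad \mathrm{val}(U,p)=\frac1M\Big(|X(U)|+\sum_jp(H_j)\Big).
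$$

The *error profile* is $\Psi(m)=\max\{\mathrm{val}(U,p):\mathrm{cost}(U,p)\le m\}$, for $m\ge0$.

One can read $U$ as the training graphs a network gives up on, and $p$ as the level of label noise. Noise causes training errors only on tied graphs. In particular,

$$
\Psi(0)=\frac{|X(\emptyset)|}{M}+\frac1M\sum_j\min\Big\{1,\ \min_{i:\,\Gamma(i)\ne\emptyset}C\,\mathrm{pm}(G_i,H_j)\Big\}. \tag{2}
$$

The second term is a nearest-neighbor distance, as in (1). It is averaged over the test set, and it ignores isolated training graphs.

### 3.1 Examples of Spread Plans

The *product plan* $\pi_{ij}=1/(NM)$ has load 1 and $N$-spread columns.

For a more local plan, split the training set into $r$ equal folds and average the optimal transport plans from the test set to the folds. This has load 1 and $r$-spread columns, and $\xi_\pi$ is the mean Wasserstein distance to a fold.

Sharing each test graph among its $r$ nearest training graphs also gives $r$-spread columns. The load then measures how unevenly the training graphs are used.

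## 4 Generalization Bounds Without Model Complexity

### 4.1 Problem Setup and Assumptions

The training labels are independent, with $\Pr(y_i=k)=\eta_k(G_i)$. We write $y\sim\mathrm{pm}$ if every $\eta_k$ is $C$-Lipschitz in $\mathrm{pm}$. The hypothesis of (1) is the case $\mathrm{pm}=d$.

Let $c_j(h)$ be the class with the strictly largest score at $H_j$. In case of a tie, put $c_j(h)=\bot$, with $\eta_\bot=0$. As in Maskey et al.,

$$
\widehat{\mathcal L}^\gamma_{\rm tr}(h)=\frac1N\sum_i\mathbf 1\Big[h(G_i)[y_i]\le\gamma+\max_{k\ne y_i}h(G_i)[k]\Big],\qquad 
\mathcal L^0_{\rm te}(h)=\frac1M\sum_j\big(1-\eta_{c_j(h)}(H_j)\big).
$$

We also use the *transported loss* $\widehat{\mathcal L}_\pi(h)=\sum_{i,j}\pi_{ij}\mathbf 1[c_j(h)\ne y_i]$.

Let $\Lambda(h)$ be the largest Lipschitz constant, with respect to $d$ on the dataset, of a score difference $h(\cdot)[k]-h(\cdot)[l]$. It is finite by Lemma 2.1. If $h$ is $L$-Lipschitz in Euclidean norm, as in Theorem 3.4 of Maskey et al., then $\Lambda(h)\le\sqrt2L$. Throughout, $\delta\in(0,1)$.

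### 4.2 Main Results

**Theorem 4.1.** *Suppose $y\sim\mathrm{pm}$. Fix a class $\mathcal H\subseteq\mathcal H_\zeta$, a plan $\pi$ of load $\beta$, a number $r\in(1,\infty]$, and $\lambda\in(r^{-1/2},1)$. Let $J$ be the set of columns that are not $r$-spread, and let*

$$V=\ln\big|\{(c_j(h))_{j\in J}:h\in\mathcal H\}\big|,$$

*so that $V=0$ if $J=\emptyset$. With probability at least $1-\delta$, every $h\in\mathcal H$ satisfies*

$$
\mathcal L^0_{\rm te}(h)\le C\xi_\pi+\frac1{1-\lambda}\left(\widehat{\mathcal L}_\pi(h)+\frac{\beta\,(V+\ln(1/\delta))}{N\,\big(\lambda-\frac1{\lambda r}\big)}\right). \tag{3}
$$

*Moreover, for all $\gamma,\rho\ge0$ with $\Lambda(h)\rho\le\gamma$,*

$$
\widehat{\mathcal L}_\pi(h)\le\beta\,\widehat{\mathcal L}^\gamma_{\rm tr}(h)+\sigma_\pi(\rho). \tag{4}
$$

The proof, in Appendix B, takes no union bound over the predictions on spread columns. It shows that the most a classifier can gain from label noise is a fraction of the error that the same noise causes.

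**Corollary 4.2.** *Each inequality below holds with probability at least $1-\delta$, simultaneously for all $h\in\mathcal H$ and all $\gamma,\rho\ge0$ with $\Lambda(h)\rho\le\gamma$.*

*(i) If $\beta=1$ and all columns are 2-spread, then*

$$\mathcal L^0_{\rm te}(h)\le5\big(\widehat{\mathcal L}^\gamma_{\rm tr}(h)+\sigma_\pi(\rho)\big)+C\xi_\pi+\frac{29\ln(1/\delta)}N .$$

*(ii) If $\beta=1$, then, with $r$ and $V$ as in Theorem 4.1,*

$$\mathcal L^0_{\rm te}(h)\le\widehat{\mathcal L}^\gamma_{\rm tr}(h)+\sigma_\pi(\rho)+C\xi_\pi+2\sqrt{\frac1r+\frac{V+\ln(1/\delta)}N}.$$

*(iii) If $\mathrm{pm}=d$, all train–test distances are at most $\xi$, $\Lambda(h)\xi\le\gamma$ and $N\ge8$, then*

$$\mathcal L^0_{\rm te}(h)\le\widehat{\mathcal L}^\gamma_{\rm tr}(h)+C\xi+2\sqrt{\frac{1+\ln(1/\delta)}N},\qquad 
\mathcal L^0_{\rm te}(h)\le2\widehat{\mathcal L}^\gamma_{\rm tr}(h)+C\xi+\frac{8\ln(1/\delta)}N .$$

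Part (iii) removes the complexity term and the factor $K$ from (1), and improves the rate.

Part (ii) also covers datasets with no spread columns, where it reduces to a classical counting bound. Consider an architecture with $P$ parameters, $D$ weight matrices and width $b$, and let $n_0$ be the total number of nodes in the transformed test graphs. Then

$$V\le PD\ln\big(4eD(b+K^2)n_0\big) \tag{5}$$

(Appendix A). For $P=O(Db^2)$ and $r=\infty$, the last term in (ii) is $\widetilde O(bD/\sqrt N)$.

If all columns are spread, $\zeta$ does not appear in (3). Training on $\widehat{\mathcal L}_\pi$ therefore carries the same guarantee at every level of expressivity.

**Proposition 4.3.** *The following hold for ordinary MPNNs, $K=2$, $\mathrm{pm}=d$ and any $\gamma\ge0$.*

*(i) For each integer $r\ge1$ there are datasets with $N\to\infty$ and $C=0$, and plans of load 1 with $r$-spread columns and $\xi_\pi=\sigma_\pi(0)=0$, with the following property. Some network, chosen from the labels, has test error $1/2$, while its training margin loss converges in probability to at most $\frac12\big(1-(2r)^{-1/2}\big)$. For $r=1$ that loss is zero.*

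*(ii) If $C\xi\le1/2$ and $\ln(1/\delta)\le N$, there is a task with all train–test distances equal to $\xi$ on which a constant classifier has test error $C\xi+\ln(1/\delta)/(2N)$. With probability greater than $\delta$, its training margin loss is zero.*

Thus a vanishing remainder requires a leading factor of at least $(1-(2r)^{-1/2})^{-1}$, while Theorem 4.1 allows every factor above $(1-r^{-1/2})^{-1}$. For $r=1$ no finite factor suffices. The coefficient of $C\xi_\pi$ is optimal, and so is the order of the remainder for fixed $r$.

### 4.3 The Optimal Bound on Every Dataset

A single plan need not capture everything: for example, tied graphs can reveal that the noise at an isolated graph is small. The error profile accounts for this. We use the condition

$$
d(G_i,H_j)\le\rho<d(G_{i'},H_j)\ \Longrightarrow\ \mathrm{pm}(G_i,H_j)\le\mathrm{pm}(G_{i'},H_j). \tag{6}
$$

It holds automatically when $\mathrm{pm}=d$. It also holds when $\rho=0$ and $\mathrm{pm}$ vanishes wherever $d$ does.

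**Theorem 4.4.** *Fix $\gamma>0$ and $\rho\ge0$, assume (6), and let $\mathcal H(\rho)=\{h\in\mathcal H_\zeta:\Lambda(h)\rho\le\gamma\}$.*

*(i) If $y\sim\mathrm{pm}$, then with probability at least $1-\delta$, every $h\in\mathcal H(\rho)$ satisfies*

$$
\mathcal L^0_{\rm te}(h)\le9\,\Psi\Big(46\big(N\widehat{\mathcal L}^\gamma_{\rm tr}(h)+\lceil\ln(3/\delta)\rceil\big)\Big).
$$

*(ii) For every $m\ge0$ there is a task with $y\sim\mathrm{pm}$ on which, with probability at least $2/3$, some $h\in\mathcal H(\rho)$ satisfies*

$$
N\widehat{\mathcal L}^\gamma_{\rm tr}(h)\le m\qquad\text{and}\qquad\mathcal L^0_{\rm te}(h)\ge\tfrac13\Psi(m).
$$

*(iii) Given the pairwise distances, $C$, $\rho$ and $t\ge0$ as rational numbers, $\max_{m\ge0}(\Psi(m)-tm)$ can be computed in polynomial time.*

Consider any bound $\mathcal L^0_{\rm te}(h)\le\Phi(N\widehat{\mathcal L}^\gamma_{\rm tr}(h))$ on $\mathcal H(\rho)$ that holds with probability above $1/3$ for all such tasks. The nondecreasing function $\Phi$ may be tailored to the graphs. Part (ii) forces $\Phi\ge\Psi/3$. Hence part (i) is optimal on every dataset, up to constants in value and argument, once there are at least $\ln(3/\delta)$ margin errors. Part (iii) computes the corresponding affine bounds.

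## 5 When Does Expressivity Provably Hurt?

Let $\mathcal F\subseteq\tilde{\mathcal F}$ be motif sets, and let $\mathrm{pm}$ be the $\mathcal F$-TMD. Theorem 5.1 of Maskey et al. shows that their upper bound grows in passing from $\mathcal F$-MPNNs to $\tilde{\mathcal F}$-MPNNs. We can compare the worst-case errors themselves. Take $\rho=0$, so that the weights are unconstrained, and let $\Psi_{\mathcal F}$ and $\Psi_{\tilde{\mathcal F}}$ be the two profiles.

**Theorem 5.1.** *Suppose $y\sim\mathrm{pm}$.*

*(i) Theorem 4.4 applies to both architectures, and $\Psi_{\mathcal F}\le\Psi_{\tilde{\mathcal F}}$.*

*(ii) Suppose the test graphs are the training graphs. Let $s$ count those at positive $\tilde{\mathcal F}$-TMD from all others. With probability at least $1-\delta$, every $\tilde{\mathcal F}$-MPNN satisfies*

$$
\mathcal L^0_{\rm te}(h)\le5\,\widehat{\mathcal L}^0_{\rm tr}(h)+\frac{s+29\ln(1/\delta)}N .
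$$

The architecture affects $\Psi$ only through the sets $A(U)$ and $X(U)$. Up to constants, extra motifs therefore hurt exactly insofar as they untie training graphs or expose test graphs. In part (ii), the number of singleton WL classes takes the place that the number of all classes has in VC bounds.

For an example, take the $n$ graphs formed by two disjoint cycles of lengths $a+2$ and $2n+2-a$, for $1\le a\le n$, with constant features. Ordinary MPNNs cannot separate them. Subgraph counts of cycles up to length $n+2$ separate all of them, since their girths differ.

If each graph occurs once and the labels are fair coin flips, the augmented networks attain a generalization gap of $1/2$. Ordinary MPNNs have gap $O(N^{-1/2})$ by Corollary 4.2(iii). If each graph occurs twice, the augmented networks still shatter $N/2$ graphs, but $s=0$. With probability $1-\delta$, any of them that fits the training labels has test error at most $29\ln(1/\delta)/N$.

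## 6 Conclusion

When labels correlate with graph structure, model complexity needs to be paid only where a prediction rests on a single training label. Elsewhere, the training loss itself measures the noise. The error profile makes this precise on every dataset, up to absolute constants.

**Limitations.** The $1/N$ rate requires a factor above one on the training loss. Theorem 4.4 characterizes the test error, not the additive gap, and its constants are not optimized. Its lower bound uses wide networks and measures Lipschitz constants on the dataset. Bounds that exploit a small width, or inspect the labels beyond the training loss, may be smaller.

**Future Work.** It would be useful to characterize the worst-case error at a prescribed width, and to remove condition (6).

## References

- Barceló, Geerts, Reutter, Ryschkov (2021). Graph neural networks with local graph parameters. *NeurIPS*.
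- Bartlett, Harvey, Liaw, Mehrabian (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*.
- Carrasco et al. (2025). Rademacher meets colors: More expressivity, but at what cost? arXiv:2510.10101.
- Chuang, Jegelka (2022). Tree Mover's Distance: Bridging graph metrics and stability of graph neural networks. *NeurIPS*.
- Courty, Flamary, Habrard, Rakotomamonjy (2017). Joint distribution optimal transportation for domain adaptation. *NeurIPS*.
- Cover, Hart (1967). Nearest neighbor pattern classification. *IEEE Trans. Inf. Theory*.
- Devroye, Györfi, Lugosi (1996). *A Probabilistic Theory of Pattern Recognition*. Springer.
- Feldman (2020). Does learning require memorization? A short tale about a long tail. *STOC*.
- Finner (1992). A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.*
- Good (1953). The population frequencies of species and the estimation of population parameters. *Biometrika*.
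- Gottlieb, Kontorovich, Krauthgamer (2014). Efficient classification for metric data. *IEEE Trans. Inf. Theory*.
- Grötschel, Lovász, Schrijver (1981). The ellipsoid method and its consequences in combinatorial optimization. *Combinatorica*.
- Hodges, Lehmann (1950). Some problems in minimax point estimation. *Ann. Math. Statist.*
- Jogl, Thiessen, Gärtner (2023). Expressivity-preserving GNN simulation. *NeurIPS*.
- Ma, Deng, Mei (2021). Subgroup generalization and fairness of graph neural networks. *NeurIPS*.
- Maskey, Paolino, Jogl, Kutyniok, Lutzeyer (2026). Graph representational learning: When does more expressivity hurt generalization? *ICLR*; arXiv:2505.11298.
- Morris et al. (2019). Weisfeiler and Leman go neural. *AAAI*.
- Morris, Geerts, Tönshoff, Grohe (2023). WL meet VC. *ICML*.
- Park et al. (2026). Transductive generalization for GNNs via optimal transport. arXiv:2603.09257.
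- Szarek (1976). On the best constants in the Khinchin inequality. *Studia Math.*
- Topkis (1978). Minimizing a submodular function on a lattice. *Oper. Res.*
- Vasileiou, Finkelshtein, Geerts, Levie, Morris (2024). Covered Forest: Fine-grained generalization analysis of graph neural networks. arXiv:2412.07106.
- Xu, Mannor (2012). Robustness and generalization. *Mach. Learn.*
- Xu, Hu, Leskovec, Jegelka (2019). How powerful are graph neural networks? *ICLR*.

## Appendix A. Two Standard Facts

**Proof of Lemma 2.1.** A node's state after $T$ rounds depends only on its depth-$(T+1)$ tree. Hence graphs at distance zero receive equal scores.

Conversely, ReLU networks interpolate any function on a finite set. Let every message and update function output a one-hot code of its input, among the finitely many inputs that occur. By induction, the final node states are one-hot codes of the trees. Their sum is the histogram of trees, on which the last network interpolates the desired scores. ∎

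**Proof of (5).** We follow Bartlett et al. (2019). By their Lemma 17, $m\ge P$ polynomials of degree at most $D$ in $P$ variables realize at most $2(2emD/P)^P$ positivity patterns. For any $m\ge1$, the number of patterns is thus at most $(4emD)^P$.

Take $m=(b+K^2)n_0$. Once the activation patterns of the first $t-1$ affine layers are fixed on the test graphs, layer $t$ outputs at most $m$ polynomials of degree at most $t$ in the parameters. In the last layer, the signs of the ordered score differences determine the predictions. Multiplying over the $D$ layers gives at most $(4emD)^{PD}$ prediction vectors. ∎

## Appendix B. Proofs for Section 4.2

### B.1 Proof of Theorem 4.1

Write $a_{ij}=M\pi_{ij}$, $w_i=\sum_j\pi_{ij}\le\beta/N$ and $\kappa=\lambda-1/(\lambda r)\in(0,1)$. Let $g_i=1-\|\eta(G_i)\|_2^2$, the probability that two independent labels of $G_i$ differ. With $e_k$ the standard basis vectors, define

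$$
\hat\eta_j=\sum_ia_{ij}e_{y_i},\qquad\bar\eta_j=\sum_ia_{ij}\eta(G_i),\qquad\bar g_j=\sum_ia_{ij}g_i,\qquad v_j=\hat\eta_j-(1-\lambda)\bar\eta_j .
$$

All vectors have $\bot$-coordinate zero. By convexity, $\|\bar\eta_j\|_2^2\le1-\bar g_j$.

Fix one of the $e^V$ prediction vectors $(c_j)_{j\in J}$. Put

$$
Z_j=\begin{cases}\max_{c\in[K]\cup\{\bot\}}v_j[c]-\lambda,&j\notin J,\\ v_j[c_j]-\lambda,&j\in J,\end{cases}\qquad Z=\frac1M\sum_jZ_j .
$$

**Step 1: The mean of $Z$ is negative in proportion to the noise.** For $j\notin J$ we have $a_{ij}\le1/r$. Since $\mathbb Ev_j=\lambda\bar\eta_j$ and the labels are independent,

$$
\mathbb E\|v_j\|_2^2=\lambda^2\|\bar\eta_j\|_2^2+\sum_ia_{ij}^2g_i\le\lambda^2(1-\bar g_j)+\frac{\bar g_j}r=\lambda^2-\lambda\kappa\bar g_j .
$$

No coordinate exceeds the Euclidean norm, so

$$\mathbb EZ_j\le\sqrt{\lambda^2-\lambda\kappa\bar g_j}-\lambda\le-\kappa\bar g_j/2 .$$

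For $j\in J$,

$$\mathbb EZ_j=\lambda(\bar\eta_j[c_j]-1)\le\lambda\big(\sqrt{1-\bar g_j}-1\big)\le-\kappa\bar g_j/2 .$$

Averaging over $j$ gives

$$
\mathbb EZ\le-\frac\kappa2\sum_iw_ig_i . \tag{7}
$$

**Step 2: The same noise controls the fluctuations.** Changing $y_i$ changes each coordinate of $v_j$ by at most $a_{ij}$, and hence changes $Z$ by at most $w_i$. Let

$$\Delta_i=\mathbb E[Z\mid y_1,\dots,y_i]-\mathbb E[Z\mid y_1,\dots,y_{i-1}].$$

Given the earlier labels, $\Delta_i$ is a centered function $\phi(y_i)$ whose values differ by at most $w_i$. Thus $|\Delta_i|\le w_i$. With $y_i'$ an independent copy of $y_i$, its conditional variance is

$$\tfrac12\mathbb E\big(\phi(y_i)-\phi(y_i')\big)^2\le\tfrac12w_i^2g_i .$$

Set $\theta=\kappa N/\beta$, so that $\theta w_i\le\kappa<1$. Since $e^u\le1+u+u^2$ for $|u|\le1$,

$$
\mathbb E\big[e^{\theta\Delta_i}\mid y_1,\dots,y_{i-1}\big]\le e^{\theta^2w_i^2g_i/2}\le e^{\theta\kappa w_ig_i/2}.
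$$

Iterating and using (7) gives $\mathbb Ee^{\theta Z}\le1$. By Markov's inequality and a union bound, with probability at least $1-\delta$ we have $Z\le(V+\ln(1/\delta))/\theta$ for all $e^V$ prediction vectors.

**Step 3: Passing to the test error.** On this event, take $h\in\mathcal H$ and write $c_j=c_j(h)$. Then

$$
\frac{1-\lambda}M\sum_j\big(1-\bar\eta_j[c_j]\big)-\widehat{\mathcal L}_\pi(h)=\frac1M\sum_j\big(v_j[c_j]-\lambda\big)\le\frac{V+\ln(1/\delta)}\theta .
$$

The Lipschitz property of $\eta$ gives $\frac1M\sum_j(1-\bar\eta_j[c_j])\ge\mathcal L^0_{\rm te}(h)-C\xi_\pi$. This proves (3).

Finally, suppose $h$ has margin greater than $\gamma$ at $(G_i,y_i)$ and $d(G_i,H_j)\le\rho$. Every score difference changes by at most $\Lambda(h)\rho\le\gamma$ between the two graphs, so $c_j(h)=y_i$. Summing over the remaining pairs proves (4). ∎

### B.2 Proof of Corollary 4.2

For (i), take $r=2$ and $\lambda=4/5$. Then $\kappa=7/40$ and $5/\kappa<29$.

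For (ii), take $\lambda^2=1/r+(V+\ln(1/\delta))/N$. The claim is trivial if $\lambda\ge1$. Otherwise the last fraction in (3) equals $\lambda$, so

$$(1-\lambda)\big(\mathcal L^0_{\rm te}(h)-C\xi_\pi\big)\le\widehat{\mathcal L}_\pi(h)+\lambda .$$

Now use $\mathcal L^0_{\rm te}(h)\le1$ and (4).

For (iii), take the product plan with $r=N$ and $\rho=\xi$. Then $V=\sigma_\pi(\rho)=0$ and $\xi_\pi\le\xi$. The first inequality is (ii). The second is (3) with $\lambda=1/2$, for which $\kappa=1/2-2/N\ge1/4$. ∎

### B.3 Proof of Proposition 4.3

(i) Take $N/r$ one-node graphs with distinct features, each repeated $r$ times, as both training and test set. Let the labels be fair coin flips. Let the plan be uniform within each group of copies.

By Lemma 2.1, some network predicts a majority label of every group with margin greater than $\gamma$. Its test error is $1/2$. By the law of large numbers, its training loss tends to $\frac12(1-\mathbb E|S_r|/r)$, where $S_r$ is a sum of $r$ random signs. Finally, $\mathbb E|S_r|\ge\sqrt{r/2}$ (Szarek, 1976), and $|S_1|=1$.

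(ii) Train on $N$ copies of a graph $G$ and test on one graph at distance $\xi$. Put $\epsilon=\ln(1/\delta)/(2N)\le1/2$ and $\eta_2=\min\{1,\epsilon+Cd(\cdot,G)\}$. A classifier that always predicts class 1 with large margin has test error $\epsilon+C\xi$. It makes no margin error with probability $(1-\epsilon)^N>e^{-2\epsilon N}=\delta$. ∎

## Appendix C. Proof of Theorem 4.4

We use two inequalities.

- **Finner (1992).** If nonnegative functions $f_c$ of independent variables are such that each variable occurs in at most two of them, then $\mathbb E\prod_cf_c\le\prod_c(\mathbb Ef_c^2)^{1/2}$.
- **Chernoff bound.** If $S$ is a sum of independent variables in $[0,v]$, then $\Pr\big(S>(e-1)\mathbb ES+vn\big)\le e^{-n}$. This follows from $\mathbb Ee^{S/v}\le e^{(e-1)\mathbb ES/v}$.

### C.1 The Upper Bound

Let $n=\lceil\ln(3/\delta)\rceil$. The function $q=1-\max_k\eta_k$ is $C$-Lipschitz. Write $q_i=q(G_i)$ and $q(S)=\sum_{i\in S}q_i$, and let $k_i$ be a most likely label of $G_i$.

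For $U\subseteq[N]$, define

$$p_U(G)=\min\Big\{1,\min_{i\notin U}C\,\mathrm{pm}(G,G_i)\Big\}.$$

This function is $C$-Lipschitz and vanishes on the training graphs outside $U$. Hence $\mathrm{cost}(U,p_U)\le2|U|$.

**Step 1: Grouping the training graphs into stars.** For $c=1,\dots,N$ in order, let $R_c=\Gamma(c)\setminus(S_1\cup\dots\cup S_{c-1})$.

- If $q(R_c)<1$, put $S_c=R_c$.
- Otherwise, let $S_c$ be a minimal subset of $R_c$ with $q(S_c)\ge1$, and place $c$ in a set $U_0$.

The sets $S_c$ are disjoint, satisfy $q(S_c)<2$, and do not depend on the sampled labels. Put $Q=\sum_cq(S_c)$. An index with a neighbor $c\notin U_0$ lies in $S_1\cup\dots\cup S_c$. Therefore

$$
|U_0|\le Q,\qquad q(A(U_0))\le Q . \tag{8}
$$

**Step 2: Noise in the stars forces margin errors.** Let $W_c$ indicate that $y_i\ne y_c$ for some $i\in S_c$. Conditioning on $y_c$ gives

$$
\Pr(W_c=1)\ge1-e^{-q(S_c)}\ge\tfrac12(1-e^{-2})\,q(S_c).
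$$

Each index belongs to at most two of the stars $\{c\}\cup S_c$. Finner's inequality with $f_c=e^{-W_c/2}$ yields

$$
\mathbb Ee^{-\frac12\sum_cW_c}\le\exp\Big(-\tfrac14(1-e^{-1})(1-e^{-2})Q\Big)\le e^{-Q/8}.
$$

So $\frac12\sum_cW_c\ge Q/8-n$ with probability at least $1-\delta/3$.

For $h\in\mathcal H(\rho)$, let $E$ be its set of margin errors. Two neighbors with different labels cannot both lie outside $E$: a score difference would change by more than $2\gamma$ over a distance of at most $2\rho$. Thus $E$ meets every star with $W_c=1$, and $|E|\ge\frac12\sum_cW_c$. On the event above, simultaneously for all $h\in\mathcal H(\rho)$,

$$
Q\le8(|E|+n). \tag{9}
$$

**Step 3: Controlling the flipped labels.** Let $B=\{i\in A(U_0):y_i\ne k_i\}$. By (8) and the Chernoff bound, with probability at least $1-\delta/3$,

$$
|B|\le(e-1)Q+n. \tag{10}
$$

Next let $I=[N]\setminus(U_0\cup A(U_0))$. For $i\in I$, let $\nu_i$ be the fraction of test graphs within distance $\rho$ of $G_i$. By the triangle inequality, such a test graph $H_j$ is within $\rho$ of no other training graph outside $U_0$. By (6), $G_i$ is then also a $\mathrm{pm}$-nearest one, so $q_i\le q(H_j)+p_{U_0}(H_j)$.

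Put $\Psi_0=\Psi(2Q+n)$. Both $(U_0,q)$ and $(U_0,p_{U_0})$ cost at most $2Q$. Hence

$$\sum_{i\in I}\nu_iq_i\le2\Psi_0 .$$

Take the $n$ indices of $I$ with the largest $\nu_i$, or all of $I$ if there are fewer. Adding them to $U_0$ exposes their test graphs, at cost at most $Q+n$ with $p=0$. Their weights therefore sum to at most $\Psi_0$, and every other $\nu_i$ is at most $\Psi_0/n$. Apply the Chernoff bound to these other indices. With probability at least $1-\delta/3$,

$$
\sum_{i\in I}\nu_i\mathbf 1[y_i\ne k_i]\le\Psi_0+2(e-1)\Psi_0+\Psi_0\le6\Psi_0 . \tag{11}
$$

**Step 4: Combining the estimates.** Assume (9)–(11) and fix $h\in\mathcal H(\rho)$. Put $U=U_0\cup B\cup E$ and $m^*=46(|E|+n)$. Then

$$|U|\le eQ+n+|E|\le23(|E|+n).$$

Since $A(U)\subseteq A(U_0)$, both $(U,q)$ and $(U,p_U)$ cost at most $m^*$. Also $\Psi_0\le\Psi(m^*)$.

An exposed test graph has error at most 1. For $j\notin X(U)$, condition (6) provides an index $i\notin U$ that is within distance $\rho$ of $H_j$ and is $\mathrm{pm}$-nearest to $H_j$ outside $U$. As $i\notin E$, the network predicts $y_i$ at $H_j$. There are two cases.

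- If $y_i\ne k_i$, then $i\in I$, because $i\notin U_0\cup B$. By (11), these test graphs make up a fraction of at most $6\Psi_0$.
- If $y_i=k_i$, the error at $H_j$ is at most $\min\{1,q_i+C\,\mathrm{pm}(G_i,H_j)\}\le q(H_j)+2p_U(H_j)$.

Summing over the test set,

$$
\mathcal L^0_{\rm te}(h)\le\mathrm{val}(U,q)+2\,\mathrm{val}(U,p_U)+6\Psi_0\le9\Psi(m^*).\qquad∎
$$

### C.2 The Lower Bound

**Step 1: The task.** Let $(U,p)$ attain $\Psi(m)$, and set $\eta=(1-p/3,\ p/3,\ 0,\dots,0)$. Then $y\sim\mathrm{pm}$. Let

$$E=U\cup\{i\in A(U):y_i=2\}.$$

The second set has expected size $\frac13\sum_{i\in A(U)}p(G_i)$. By Markov's inequality, $|E|\le\mathrm{cost}(U,p)\le m$ with probability at least $2/3$.

**Step 2: The network.** For $k=1,2$, let $\mathcal I_k=\{G_i:i\notin E,\ y_i=k\}$. An index outside $E$ with label 2 has no neighbor outside $U$. So every graph in $\mathcal I_2$ is farther than $2\rho$ from $\mathcal I_1$. Every exposed test graph is farther than $\rho$ from $\mathcal I_1$. Define

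$$
f(G)=\gamma+\epsilon-a\,d(G,\mathcal I_1),
$$

where $a=\gamma/\rho$ if $\rho>0$, and $a$ is sufficiently large if $\rho=0$. If $\mathcal I_1$ is empty, take $f\equiv-2\gamma$ instead. For small $\epsilon>0$ we have $f>\gamma$ on $\mathcal I_1$, $f<-\gamma$ on $\mathcal I_2$, and $f<0$ on the exposed test graphs.

By Lemma 2.1, some $\zeta$-MPNN $h$ has scores $(f/2,-f/2,-z,\dots,-z)$ on the dataset, with $z$ a large constant. It belongs to $\mathcal H(\rho)$, and all its margin errors lie in $E$.

**Step 3: The test error.** Any prediction at $H_j$ has error at least $p(H_j)/3$. At an exposed graph, $h$ predicts class 2 and has error $1-p(H_j)/3\ge(1+p(H_j))/3$. Therefore $\mathcal L^0_{\rm te}(h)\ge\mathrm{val}(U,p)/3=\Psi(m)/3$. ∎

### C.3 Computation

We must maximize $F(U,p)=\mathrm{val}(U,p)-t\,\mathrm{cost}(U,p)$. It suffices to specify $p$ on the dataset, since such a function extends to all graphs by $G\mapsto\min\{1,\min_{G'}(p(G')+C\,\mathrm{pm}(G,G'))\}$. For fixed $U$, maximizing over $p$ is then a linear program.

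Let $u$ be the indicator vector of $U$. Apart from terms linear in $(u,p)$, the function $F$ equals

$$
\frac1M\sum_j\ \min_{i:\,d(G_i,H_j)\le\rho}u_i\ +\ t\sum_i\min\Big\{p(G_i),\min_{i'\in\Gamma(i)}u_{i'}\Big\},
$$

where an empty minimum is 1. A minimum of coordinates is supermodular, so $F$ is supermodular in $(u,p)$.

The feasible functions $p$ are closed under pointwise maximum and minimum. If $p$ and $p'$ are optimal for $U$ and $U'$, then

$$F(U\cup U',p\vee p')+F(U\cap U',p\wedge p')\ge F(U,p)+F(U',p').$$

Hence $U\mapsto\max_pF(U,p)$ is supermodular, an argument due to Topkis (1978). A supermodular set function that can be evaluated in polynomial time can be maximized in polynomial time (Grötschel et al., 1981). ∎

## Appendix D. Proof of Theorem 5.1

(i) Graphs at $\tilde{\mathcal F}$-TMD zero have the same computation trees, and still do after the extra counts are deleted. They are therefore at $\mathcal F$-TMD zero, so (6) holds for both architectures. For every $U$, passing from $\mathcal F$ to $\tilde{\mathcal F}$ can only shrink $A(U)$ and enlarge $X(U)$. This gives $\Psi_{\mathcal F}\le\Psi_{\tilde{\mathcal F}}$.

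(ii) Remove the $s$ singletons from both sets. If nothing remains, the claim is trivial. Otherwise, let the plan be uniform within each class of graphs at $\tilde{\mathcal F}$-TMD zero. It has load 1 and 2-spread columns, and $\xi_\pi=\sigma_\pi(0)=0$.

By Corollary 4.2(i) with $\gamma=\rho=0$, the errors on the remaining test graphs sum to at most $5N\widehat{\mathcal L}^0_{\rm tr}(h)+29\ln(1/\delta)$. The singletons add at most $s$. Dividing by $N$ completes the proof. ∎
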